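# A pseudopolynomial dynamic program for negative circuits under a cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cardinality Constrained Circuit Problem (CCCP) asks for a cheapest circuit with at most $k$ edges in an undirected graph. We show that the sign of its optimal value can be computed deterministically, in time polynomial in the size of the graph and the magnitude of the integer costs. More generally, a dynamic program decides whether some feasible circuit costs less than a given $b\ge 0$, and counts those with the fewest edges. For every fixed $b<0$ the decision problem is strongly NP-complete. As a consequence, the class of all valid inequalities $a^Tx\ge b$ with $b\ge0$ for the CCCP polytope can be separated, up to a tolerance $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.

**Key words.** cardinality constrained circuit problem – negative circuit – sums of circuits – dynamic programming – separation

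## 1. Introduction

An instance of the cardinality constrained circuit problem (CCCP) consists of an undirected graph $G=(V,E)$, edge costs $c_e$ of arbitrary sign, and an integer $k$. The task is to find a circuit (a simple cycle) of least cost among those with at most $k$ edges. In the knapsack constrained circuit problem (KCCP), the bound is on the total weight of the visited nodes.

Bauer, Linderoth and Savelsbergh [3] study these problems as models of the pricing step in branch-and-price algorithms for vehicle routing. Both are NP-hard. As they point out, however, pricing does not require an optimal solution. It is enough to find a feasible circuit of negative cost or to prove that there is none. This is one of their reasons for trying branch and cut in place of dynamic programming. It also raises the question of whether the sign of the optimum is easier to compute than its value.

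We show that it is, and that a dynamic program computes it. Let the costs be integers of absolute value at most $U$, and let $n=|V|$.

- For any $b\ge0$, we can decide deterministically, in time polynomial in $n$ and $U$, whether a circuit with at most $k$ edges costs less than $b$. We can also count such circuits with the fewest edges, and produce one. A fixed number of knapsack constraints can be added, at a cost polynomial in their capacities (Theorem 3).
- For every fixed $b<0$, the decision problem is NP-complete, even for bounded $U$ (Theorem 4).
- All valid inequalities $a^Tx\ge b$ with $b\ge 0$ for the CCCP polytope can be separated together, up to a tolerance $\varepsilon$, in deterministic time polynomial in the input size and $1/\varepsilon$ (Theorem 5). This class contains the cardinality-path and maximal set inequalities, for which [3] gives NP-completeness results and heuristics.

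The running times depend on $U$ and not on $\log U$. For arbitrary numbers written in binary we obtain only an approximate result (Corollary 3).

In a directed graph, the sign is found by the Bellman–Ford recursion, because every closed walk splits into cycles. This fails in undirected graphs. Join two triangles with unit costs by an edge of cost $-4$. No circuit is negative, but a closed walk with eight edges has cost $-2$. The usual pricing relaxations, such as $q$-routes [5], short cycle elimination [10] and $ng$-routes [2], exclude only certain repetitions of nodes and are not exact. Color coding [1] is exact but takes time exponential in $k$.

Without a cardinality constraint, negative circuits in undirected graphs are found by matching or $T$-join techniques [15, Chap. 29]. Cygan, Gabow and Sankowski [6] give algebraic algorithms for graphs without negative circuits.

With the constraint, one can look for a negative set of at most $k$ edges in which all degrees are 0 or 2. For small costs this reduces to the exact matching problem [14] in a nonbipartite graph. A *randomized* pseudopolynomial algorithm for the sign therefore follows from Mulmuley, Vazirani and Vazirani [13], and this is the closest earlier result. It does not count solutions. Du [7] has announced a deterministic polynomial algorithm for exact matching in bipartite graphs. For general graphs, the best deterministic bound we know of is $2^{n^{o(1)}}$, stated by Goel [9] for polynomially bounded weights.

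Our algorithm uses no matchings. It is the Bellman–Ford recursion for counting walks, with one quadratic correction per edge. We prove that the correction cancels every closed walk that violates one of Seymour's cut inequalities [16]. The walks that survive are circuits or nonnegative combinations of shorter circuits. The coefficients in the correction come from the Möbius function of noncrossing partitions (Kreweras [12]), and the weight they give a walk is an instance of Speicher's moment–cumulant formula in free probability [17]. To our knowledge, the connection with the cut inequalities is new.

Section 2 recalls Seymour's theorem. Section 3 presents the recursion and proves the cancellation. Section 4 contains the complexity results, and Sect. 5 the separation algorithm.

## 2. The cone of circuits

The graph $G$ is simple, has $m$ edges and has no isolated nodes, and $3\le k\le n$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For $F\subseteq E$, we write $x(F)=\sum_{e\in F}x_e$ and denote the incidence vector of $F$ by $\chi^F$.

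A *walk* of length $j$ is a sequence $W=(v_0,e_1,v_1,\dots,e_j,v_j)$ with $e_p=\{v_{p-1},v_p\}\in E$. It is *closed* if $v_0=v_j$. The vector $\chi^W\in\mathbb Z_+^E$ records how often each edge occurs in $W$. A closed walk is *simple* if it goes once around a circuit. A circuit with $j$ edges gives $2j$ simple closed walks, one for each starting node and direction.

**Theorem 1 (Seymour [16]).** *A vector $x\in\mathbb R_+^E$ is a nonnegative combination of incidence vectors of circuits if and only if it satisfies the* **cut inequalities**

$$x_e\le x(\delta(S)\setminus e)\qquad \forall S\subseteq V,\ e\in\delta(S). \tag{2.1}$$

Call $x\in\mathbb Z_+^E$ *$j$-reducible* if $x=\sum_C\lambda_C\chi^C$, where each $C$ is a circuit with fewer than $j$ edges, each $\lambda_C>0$, and $\sum_C\lambda_C\ge1$. Since $x$ is integral, every circuit in such a sum satisfies $\chi^C\le x$.

**Lemma 1.** *Let $W$ be a closed walk of length $j\ge1$ that is not simple. If $\chi^W$ satisfies (2.1), then it is $j$-reducible.*

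*Proof.* By Theorem 1, $\chi^W=\sum_C\lambda_C\chi^C$ with all $\lambda_C>0$. The coordinate of any edge of $W$ shows that $\sum_C\lambda_C\ge1$. Each $C$ consists of edges of $W$, so $|C|\le j$. If $|C|=j$, then $W$ uses every edge of $C$ exactly once, and hence is simple. □

## 3. A signed count of walks

### 3.1. The recursion

Introduce a variable $t_e$ for each edge, and write $t^x=\prod_e t_e^{x_e}$. For $e=\{u,v\}$, let $A_e$ be the $V\times V$ matrix with $t_e$ in positions $(u,v)$ and $(v,u)$ and zeros elsewhere. Starting from $R_0=I$ and $B_{e,1}=A_e$, define

$$R_j=\sum_{p=1}^{j}\Big(\sum_{e\in E}B_{e,p}\Big)R_{j-p}\qquad (j\ge1), \tag{3.1}$$

$$B_{e,j}=-\sum_{\substack{p+q+r=j\\ p,r\ge1,\ q\ge0}}B_{e,p}\,R_q\,B_{e,r}\qquad (j\ge2). \tag{3.2}$$

If the corrections (3.2) were replaced by zero, $R_j$ would enumerate all walks of length $j$.

**Theorem 2.** *For every $j\ge1$,*

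$$\operatorname{tr}R_j=2j\sum_{C\text{ circuit},\ |C|=j}t^{\chi^C}+F_j,$$

*where $F_j$ is a polynomial with integer coefficients in which every monomial has a $j$-reducible exponent vector.*

The proof takes up the rest of this section.

### 3.2. Noncrossing partitions

Two disjoint sets of integers *cross* if there are $p<p'<q<q'$ with $p,q$ in one set and $p',q'$ in the other. A partition is *noncrossing* if no two of its blocks cross. Define

$$\kappa_1=1,\qquad \kappa_s=-\sum_{i=1}^{s-1}\kappa_i\kappa_{s-i}\quad(s\ge2). \tag{3.3}$$

These are the Catalan numbers with alternating signs, $1,-1,2,-5,\dots$. For a partition $\pi$, let $\kappa(\pi)$ be the product of $\kappa_{|X|}$ over its blocks $X$.

Given a sequence of edges $e_1,\dots,e_j$, call a partition of a subset of $\{1,\dots,j\}$ *admissible* if it is noncrossing and $e_p=e_q$ whenever $p$ and $q$ lie in the same block. Put

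$$\rho(e_1,\dots,e_j)=\sum_{\pi}\kappa(\pi), \tag{3.4}$$

where $\pi$ ranges over the admissible partitions of $\{1,\dots,j\}$. The empty sequence has $\rho=1$. For a walk $W$, let $\rho(W)$ be the value of its edge sequence.

**Lemma 2.** *The $(u,v)$ entry of $R_j$ is $\sum_W\rho(W)\,t^{\chi^W}$, summed over the walks of length $j$ from $u$ to $v$.*

*Proof.* Consider the matrices of formal power series

$$R=\sum_{j\ge0}\ \sum_{e_1,\dots,e_j\in E}\rho(e_1,\dots,e_j)A_{e_1}\cdots A_{e_j},\qquad B_e=\sum_{s\ge1}\kappa_s\,A_e(RA_e)^{s-1}.$$

The part of $R$ of degree $j$ has the entries stated in the lemma.

In an admissible partition, suppose that the block containing position 1 has $s$ elements, all carrying the edge $e$. Each of these elements is followed by a possibly empty interval of other positions. The remaining blocks form an arbitrary admissible partition of each of these $s$ intervals. Summing over $e$ and $s$ gives

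$$R=I+\sum_{e\in E}B_eR. \tag{3.5}$$

By (3.3),

$$B_eRB_e=\sum_{s\ge2}\Big(\sum_{i=1}^{s-1}\kappa_i\kappa_{s-i}\Big)A_e(RA_e)^{s-1}=A_e-B_e. \tag{3.6}$$

Thus the homogeneous parts of $R$ and $B_e$ satisfy (3.1) and (3.2) with the same initial values, and they equal $R_j$ and $B_{e,j}$. □

Let $\mu_s$ be the sum of $\kappa(\pi)$ over all noncrossing partitions of $\{1,\dots,s\}$, with $\mu_0=1$.

**Lemma 3.** *For $s\ge2$, we have $\mu_s=0$.*

*Proof.* Repeat the derivation of (3.5) and (3.6) with a single letter $e$, replacing $A_e$ by a scalar variable $t$. Then $R=\sum_s\mu_st^s$, and the two equations read $R=1+BR$ and $t=B+B^2R$. Hence $t=B(1+BR)=BR$, and so $R=1+t$. □

### 3.3. The cut inequalities

**Lemma 4.** *If $W$ is a closed walk and $\chi^W$ violates a cut inequality, then $\rho(W)=0$.*

*Proof.* Let $W=(v_0,e_1,\dots,e_j,v_j)$, and let $S\subseteq V$ and $e\in\delta(S)$ satisfy

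$$\chi^W_e>\chi^W(\delta(S)\setminus e). \tag{3.7}$$

Let $P=\{p:e_p=e\}$ and $N=\{1,\dots,j\}\setminus P$. Every partition in (3.4) restricts to an admissible partition of $N$. Fix an admissible partition $\pi'$ of $N$. It suffices to show that the terms of (3.4) with restriction $\pi'$ add up to zero.

*Step 1: the sum factors.* For $0\le g\le h\le j$, write $g\sim h$ and $h\sim g$ if $N\cap\{g+1,\dots,h\}$ is a union of blocks of $\pi'$. Unions of blocks are closed under symmetric difference, so $\sim$ is an equivalence relation. Note that $0\sim j$. Let $P_1,\dots,P_r$ be the classes into which $\sim$ divides $P$.

For $p<q$ in $P$, the pair $\{p,q\}$ crosses no block of $\pi'$ if and only if $p\sim q$. Hence a subset of $P$ crosses no block of $\pi'$ if and only if it lies in one class.

Moreover, different classes do not cross. Indeed, suppose that $p<p'<q<q'$, $p\sim q$ and $p'\sim q'$. Then $N\cap\{p'+1,\dots,q\}$ is the intersection of two unions of blocks, so $p'\sim q$.

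The admissible extensions of $\pi'$ are therefore obtained by choosing a noncrossing partition of each class independently. Their total contribution to (3.4) is

$$\kappa(\pi')\prod_{i=1}^r\mu_{|P_i|}. \tag{3.8}$$

*Step 2: some class has at least two elements.* Define a permutation $\varphi$ of $\{1,\dots,j\}$ as follows.

- If $p\in P$, then $\varphi(p)=p$.
- If $p\in N$ is the smallest element of its block, then $\varphi(p)$ is the largest element of that block.
- For any other $p\in N$, $\varphi(p)$ is the preceding element of its block.

We claim that $p-1\sim\varphi(p)$ for every $p$. In the first case, $N\cap\{p\}$ is empty. In the second case, a block that meets both $\{p,\dots,\varphi(p)\}$ and its complement would cross the block of $p$. In the third case, the same holds for $\{\varphi(p)+1,\dots,p-1\}$. This proves the claim.

Form a directed graph on $\{0,1,\dots,j\}$, with $0$ and $j$ identified. For each $p=1,\dots,j$ it has an arc, called arc $p$, from $p-1$ to $\varphi(p)$. (This is the permutation form of Kreweras's complement; see [4,12].) Every node has one entering and one leaving arc, so the graph is a disjoint union of directed cycles, possibly loops. By the claim, the nodes of each cycle are equivalent.

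Color node $g$ black if $v_g\in S$ and white otherwise. This is well defined because $v_0=v_j$. Since $e_{\varphi(p)}=e_p$, each of $v_{p-1}$ and $v_{\varphi(p)}$ is an end of $e_p$. If $e_p\notin\delta(S)$, arc $p$ therefore joins nodes of the same color. If $p\in P$, it goes from $p-1$ to $p$ and joins nodes of different colors.

Along a cycle the color changes an even number of times. A cycle with exactly one arc from $P$ must thus contain an arc $p$ with $e_p\in\delta(S)\setminus e$. If no cycle had two arcs from $P$, we would obtain $\chi^W_e\le\chi^W(\delta(S)\setminus e)$, contradicting (3.7). So some cycle contains distinct arcs $p,q\in P$, and their heads satisfy $p\sim q$.

By Lemma 3, the product (3.8) is zero. □

*Proof of Theorem 2.* By Lemma 2, $\operatorname{tr}R_j$ is the sum of $\rho(W)t^{\chi^W}$ over the closed walks of length $j$. A simple closed walk has distinct edges. Its only admissible partition consists of singletons, so $\rho(W)=1$. These walks give the first term. Any other closed walk with $\rho(W)\ne0$ satisfies (2.1) by Lemma 4, and its vector is $j$-reducible by Lemma 1. □

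## 4. Complexity results

We treat the CCCP and the KCCP together. Fix an integer $d\ge0$. In addition to $k$, we are given weight vectors $w^1,\dots,w^d\in\mathbb Z_+^E$ and positive integer capacities $Q_1,\dots,Q_d$. A circuit $C$ is *feasible* if $|C|\le k$ and $w^i(C)\le Q_i$ for all $i$.

The CCCP is the case $d=0$. Node weights are moved to the edges as in [3]: give each edge the sum of the weights of its ends, and double the capacity. We put $Q=\prod_i(Q_i+1)$ and assume that $|c_e|\le U$, where $U\ge1$.

> PROBLEM: Threshold circuit problem (TCP)
> INSTANCE: Graph $G$, costs $c\in\mathbb Z^E$, bound $k$, weights and capacities as above, integer $b$.
> QUESTION: Is there a feasible circuit $C$ with $c(C)<b$?

### 4.1. Nonnegative thresholds

**Theorem 3.** *For $b\ge0$, TCP can be decided deterministically with $O(k^4nmU^2Q^2)$ arithmetic operations on integers of $O(k\log n)$ bits.*

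*If the answer is yes, let $j^*$ be the least number of edges in a feasible circuit of cost less than $b$. The same computation gives $j^*$ and, for every $\gamma<b$, the number of feasible circuits with $j^*$ edges and cost $\gamma$. A cheapest such circuit can be found with $m$ further runs.*

*Proof.* Run (3.1) and (3.2) for $j\le k$ with

$$t_e=z^{c_e}\,y_1^{w^1_e}\cdots y_d^{w^d_e},$$

in the ring $\mathbb Z[z,z^{-1},y_1,\dots,y_d]$ modulo $y_1^{Q_1+1},\dots,y_d^{Q_d+1}$. That is, discard every term that exceeds a capacity. In what remains of $\operatorname{tr}R_j$, set all $y_i=1$ and call the result $T_j(z)$.

*Claim.* Let $j\le k$, and suppose that no feasible circuit with fewer than $j$ edges costs less than $b$. Then for $\gamma<b$, the coefficient of $z^\gamma$ in $T_j$ is $2j$ times the number of feasible circuits with $j$ edges and cost $\gamma$.

By Theorem 2, we only have to show that $F_j$ contributes nothing to this coefficient. Let $t^x$ be a monomial of $F_j$ that is not discarded, and write $x=\sum_C\lambda_C\chi^C$ as in the definition of $j$-reducibility. Each $C$ satisfies $\chi^C\le x$, so it respects the capacities. It also has fewer than $j$ edges, so $c(C)\ge b$. Since $b\ge0$,

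$$c^Tx=\sum_C\lambda_C\,c(C)\ge b\sum_C\lambda_C\ge b.$$

This proves the claim.

By induction on $j$, the first $T_j$ that has a term with exponent less than $b$ is $T_{j^*}$, and there is none if the answer is no. The claim also gives the counts.

To find a circuit, let $\gamma$ be the least exponent in $T_{j^*}$. Go through the edges, and delete an edge whenever the coefficient of $z^\gamma$ in $T_{j^*}$ stays nonzero without it. The hypothesis of the claim holds in every subgraph. At the end, some feasible circuit with $j^*$ edges and cost $\gamma$ remains, and it contains every remaining edge.

It remains to count operations. The matrix $B_{e,j}$ vanishes outside the rows and columns of the two ends of $e$. Hence (3.2) takes $O(k^3m)$ ring operations in total. The matrix $\sum_eB_{e,p}$ has $O(m)$ nonzero entries, so (3.1) takes $O(k^2nm)$ ring operations, which dominates. Each ring element has $O(kUQ)$ terms, so a ring operation takes $O(k^2U^2Q^2)$ integer operations.

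There are at most $4^j$ noncrossing partitions of $j$ points, each with $|\kappa(\pi)|\le4^j$, and at most $n^j$ walks of length $j$ from a given node. By Lemma 2, the absolute values of the coefficients in an entry of $R_j$ add up to at most $(16n)^j$. The same holds for $B_{e,j}$, which collects the partitions in which positions 1 and $j$ lie in one block carrying $e$. All intermediate coefficients therefore have $O(k\log n)$ bits. □

**Corollary 1.** *If no feasible circuit with fewer than $k$ edges has negative cost, then a cheapest feasible circuit, if there is one, can be found deterministically in time polynomial in $n$, $U$ and $Q$.*

*Proof.* Apply Theorem 3 with $b=0$. If negative feasible circuits exist, they all have $k$ edges, and we obtain a cheapest one. Otherwise use binary search on $b\in\{0,\dots,kU+1\}$. □

### 4.2. Circuits through a depot

**Corollary 2.** *Let $v_0\in V$, and suppose that no feasible circuit avoiding $v_0$ has negative cost. Then a cheapest feasible circuit through $v_0$, if there is one, can be found deterministically in time polynomial in $n$, $U$ and $Q$. Its cost may have either sign.*

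*Proof.* Given an integer $\beta$, double all costs and then subtract $\beta$ on each edge incident with $v_0$. A circuit $C$ through $v_0$ now costs $2(c(C)-\beta)$, and the other feasible circuits remain nonnegative. Theorem 3 with $b=0$ thus finds a feasible circuit through $v_0$ with $c(C)<\beta$ whenever one exists. Use binary search on $|\beta|\le kU+1$. □

The hypothesis can itself be tested by Theorem 3. Negative circuits that are too long or too heavy to be feasible do no harm.

### 4.3. Large costs and weights

Standard rounding gives an approximate result for numbers of any size.

**Corollary 3.** *For fixed $d$, there is a deterministic algorithm with the following property, whose running time is polynomial in the binary input size and $1/\varepsilon$. If some feasible circuit $C$ satisfies $c(C)<-\varepsilon\sum_{e\in C}|c_e|$, it finds a negative circuit $C'$ with $|C'|\le k$ and $w^i(C')\le(1+\varepsilon)Q_i$ for all $i$.*

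*Proof.* Try each possible value of $\Gamma=\max_{e\in C}|c_e|>0$, and delete the edges with $|c_e|>\Gamma$. Use the costs $\lceil kc_e/(\varepsilon\Gamma)\rceil$, the weights $\lfloor kw^i_e/(\varepsilon Q_i)\rfloor$ and the capacities $\lfloor k/\varepsilon\rfloor$, where we may assume $\varepsilon\le1$.

For the correct $\Gamma$, the circuit $C$ remains feasible, and its new cost is at most $kc(C)/(\varepsilon\Gamma)+k<0$. Theorem 3 therefore returns a circuit $C'$ that is feasible and negative in the rounded instance. Costs were rounded up, so $c(C')<0$. Finally,

$$w^i(C')\le\frac{\varepsilon Q_i}{k}\Big(\frac k\varepsilon+k\Big)=(1+\varepsilon)Q_i.\qquad\square$$

### 4.4. Negative thresholds

The condition $b\ge0$ in Theorem 3 cannot be relaxed unless P = NP.

**Theorem 4.** *For every fixed integer $b<0$, TCP is NP-complete, even if $d=0$ and $U=2|b|$.*

*Proof.* Membership in NP is clear. Fortune, Hopcroft and Wyllie [8] showed that it is NP-complete to decide whether a loopless directed graph has a directed cycle through two given nodes $s$ and $s'$.

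Replace each node $v$ by a *node edge* $\{v^-,v^+\}$, of cost $-2$ if $v\in\{s,s'\}$ and $-1$ otherwise. Replace each arc $(u,v)$ by an *arc edge* $\{u^+,v^-\}$ of cost 1. Let $k$ be the number of nodes of the new graph.

Consider a circuit with $p$ arc edges and $q$ node edges, $r$ of which belong to $s$ or $s'$. Its cost is $p-q-r$. The node edges form a matching, so $p\ge q$. Equality holds exactly when the circuit alternates between the two kinds of edges, that is, when it comes from a directed cycle. Hence some circuit costs less than $-1$ if and only if a directed cycle passes through $s$ and $s'$. Multiply all costs by $|b|$. □

## 5. Separation results

Let $P_C^{n,k}\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of the circuits of $K_n$ with at most $k$ edges. Call a valid inequality for this polytope a *lower inequality* if it has the form $a^Tx\ge b$ with $b\ge0$. The entries of $a$ may have either sign.

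After the node variables are eliminated, the following inequalities of [3] are lower inequalities: the trivial inequalities, the parity constraints, the cut inequalities, $x(E)\ge3$, the cardinality-path inequalities and the maximal set inequalities. It is shown in [3] that separation is NP-complete for the cardinality-path inequalities and for a subclass of the maximal set inequalities. This does not conflict with the next theorem, whose algorithm may return any lower inequality.

**Theorem 5.** *Given a rational point $x^*\in[0,1]^E$ and a rational $0<\varepsilon\le1$, a deterministic algorithm finds one of the following in time polynomial in the input size and $1/\varepsilon$:*

(i) *a lower inequality with integer coefficients that is violated by $x^*$;*

(ii) *circuits $C$ with at most $k$ edges and multipliers $\lambda_C\ge0$ such that*
$$\sum_C\lambda_C\ge1-\varepsilon\qquad\text{and}\qquad\Big\|x^*-\sum_C\lambda_C\chi^C\Big\|_1\le\varepsilon.$$

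*In case (ii), every lower inequality $a^Tx\ge b$ satisfies $a^Tx^*\ge b-\varepsilon(b+\|a\|_\infty)$.*

*Proof.* The last statement follows from $a^Tx^*\ge\sum_C\lambda_C\,a(C)-\varepsilon\|a\|_\infty$.

Put $\eta=\varepsilon^2/(m+1)$, $\theta=\eta/(2m+1)$ and $p=(x^*,1)\in\mathbb R^{m+1}$. We maintain a list of vectors, consisting of $(0,-1)$ and of $(\chi^C,1)$ for the circuits found so far. Each round computes the point $q$ nearest to $p$ in the cone generated by the list, together with its multipliers. This is a convex quadratic program and can be solved in polynomial time [11].

Let $r=q-p$, with coordinates $r_e$ for $e\in E$ and last coordinate $r_0$. Optimality of $q$ gives $r^Tq=0$ and $r^Tg\ge0$ for every $g$ in the list. Hence

$$r_0\le0,\qquad r^Tp=-\|r\|_2^2,\qquad \|r\|_2^2\le\|p\|_2^2\le m+1.$$

If $\|r\|_2^2\le\eta$, then $\|r\|_1\le\varepsilon$. The last coordinate of $q$ is at most $\sum_C\lambda_C$, so we have outcome (ii).

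Otherwise define the integers

$$a_e=\lceil r_e/\theta\rceil+1,\qquad b=-\lceil r_0/\theta\rceil\ge0.$$

They are bounded by a polynomial in $m$ and $1/\varepsilon$, and they satisfy

$$r_e+\theta\le\theta a_e\le r_e+2\theta,\qquad r_0\le-\theta b\le r_0+\theta.$$

It follows that

$$\theta(a^Tx^*-b)\le r^Tp+(2m+1)\theta=\eta-\|r\|_2^2<0.$$

Apply Theorem 3 with costs $a$ and threshold $b$. If no feasible circuit has $a(C)<b$, then $a^Tx\ge b$ is valid, and we have outcome (i).

Otherwise we obtain such a circuit $C$ and add $g=(\chi^C,1)$ to the list. We have

$$r^Tg\le\theta(a(C)-b)-\theta|C|<-\theta|C|.$$

Moving from $q$ in the direction $g$ reduces the squared distance to $p$ by

$$\frac{(r^Tg)^2}{\|g\|_2^2}\ge\frac{\theta^2|C|^2}{|C|+1}\ge\theta^2.$$

At most $(m+1)/\theta^2$ circuits are therefore added. □

## 6. Conclusions

For polynomially bounded integer costs, the threshold version of the CCCP is solvable in deterministic polynomial time at every nonnegative threshold and is NP-complete at every fixed negative one. The question asked in pricing, whether a negative feasible circuit exists, lies on the tractable side. The same holds for the KCCP with polynomially bounded capacity. When routes must contain a depot, our algorithm needs the additional assumption that no feasible circuit avoiding the depot is negative.

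We have not determined whether the sign can be computed in polynomial time for costs written in binary. Our recursion relies on exact cancellation, so it cannot simply keep the cheapest term of each polynomial. A positive answer would remove the tolerance from Theorem 5, by the equivalence of optimization and separation. We have also not tested the recursion computationally.
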